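\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\KL}{D_{\textnormal{KL}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dis}{\mathit{dis}_{\rho}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\law}{\mathrm{law}}

\begin{document}
\title{Optimal PAC-Bayesian Disagreement Bounds for Multi-view Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal PAC-Bayesian Disagreement Bounds}
\institute{}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how far the empirical multi-view domain
disagreement can be from its true value. For a posterior of Kullback--Leibler
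complexity $K$, a domain with $n$ examples and disagreement $d$ contributes an error
whose leading term is $\sqrt{d(1-2d)\ln(\eu/(1-2d))\,K/n}$. A lower bound matches
this term for every $d\in(0,1/2)$, logarithm included. The bound of Hennequin,
Benabdeslem and Elghazel has order $\sqrt{K/n}$, and so have the later PAC-Bayesian
bounds when $d$ is close to $1/2$. Our result follows from a general PAC-Bayesian
theorem for smooth losses of a Hilbert-valued vote. It yields a domain adaptation
bound for the majority vote that needs nearly quadratically fewer target examples
when the voters are diverse.
\end{abstract}

\section{Introduction}
A classifier is often trained on one distribution, the source, and used on another,
the target. In \textit{unsupervised domain adaptation} only unlabeled examples of the
target are available. Germain et al.~\cite{GER13,GER15,GER20} showed that a weighted
majority vote can make use of them: the disagreement between voters needs no labels,
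and its change between the domains accounts for part of the change in risk.

When the examples come in several \textit{views}, one can weight both the views and
the voters inside each view \cite{GOY17}. Hennequin, Benabdeslem and Elghazel
\cite{HEN24} combined the two settings. They defined a multi-view domain disagreement
and bounded its estimation error at the rate $\sqrt{K/n}$, where $K$ is the
complexity of the posterior and $n$ the sample size.

This rate is least satisfactory where voting helps most. The disagreement $d$ of weak
and diverse voters is close to its maximum $1/2$, and the usual bound on the risk of
the vote divides by the small number $1-2d$. That number has to be estimated with a
small \emph{relative} error.

\subsubsection{Contribution.}
First, we prove a general PAC-Bayesian theorem for smooth losses of the vote
(Theorem~\ref{thm:general}). It holds for every prior and data distribution, uniformly
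over posteriors. Second, we specialize it to the multi-view domain disagreement
(Theorem~\ref{thm:dis}), for which the rate becomes fast near $d=1/2$ as well as near
$d=0$. We add bounds with small explicit constants that improve on the classical ones
for all values of the parameters (Proposition~\ref{prop:triple}). Third, we show that
the rate is optimal (Theorem~\ref{thm:lower}). Last, we bound the target risks of the
Gibbs classifier and of the majority vote (Theorem~\ref{thm:da}).

\section{Related Works}
We fix the notation and recall the classical PAC-Bayesian tools. We then describe the
known bounds for multi-view domain adaptation, and the results from empirical process
theory that bear on the same question.

\subsection{Notation and Assumptions}
Let $\mathcal{X}=\mathcal{X}^1\times\dots\times\mathcal{X}^V$ be an input space with
$V$ views and let $\mathcal{Y}=\{-1,+1\}$. The source $Q$ and the target $P$ are
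distributions on $\mathcal{X}\times\mathcal{Y}$. The learner observes independent
samples $\bS\sim Q^m$ and $\bT\sim P_{\mathcal{X}}^n$. All spaces are standard Borel,
and $h(\bm{x})$ is jointly measurable in the voter $h$ and the example $\bm{x}$.

View $v$ has a set $\cH_v$ of voters $\mathcal{X}^v\to\mathcal{Y}$, a prior $\cP_v$ and
a posterior $\cQ_v$. The views carry a hyper-prior $\pi$ and a hyper-posterior $\rho$.
On the disjoint union $\cH$ of the $\cH_v$, put $\cP=\sum_v\pi(v)\cP_v$ and
$\cQ=\sum_v\rho(v)\cQ_v$, and write $h(\bm{x})=h(\bm{x}^v)$ for $h\in\cH_v$. By the
chain rule,
\[
K_\rho:=\KL(\cQ\Vert\cP)=\E_{v\sim\rho}\KL(\cQ_v\Vert\cP_v)+\KL(\rho\Vert\pi).
\]
``All posteriors'' means all choices of $\rho$ and $\{\cQ_v\}$ with $K_\rho<\infty$.
The vote is $f_{\cQ}(\bm{x})=\E_{h\sim\cQ}h(\bm{x})$. The majority vote
$\mathcal{B}_\rho$ is its sign, and $\cR_D(\mathcal{B}_\rho)$ is its error probability
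under a distribution $D$. For independent $(\bm{x},y)\sim D$ and $h,h'\sim\cQ$, the
multi-view Gibbs risk, disagreement and joint error \cite{GOY17} are
\begin{gather*}
\cR_D(G_\rho)=\Prob[h(\bm{x})\ne y],\qquad d_D=\Prob[h(\bm{x})\ne h'(\bm{x})],\\
e_D=\Prob[h(\bm{x})\ne y,\ h'(\bm{x})\ne y].
\end{gather*}
A sample in place of $D$ stands for its empirical distribution. For a confidence
parameter $\delta\in(0,1]$ we put
\[
\varepsilon_n=\min\Big\{1,\frac{K_\rho+\ln(\eu/\delta)}{n}\Big\},
\]
and likewise $\varepsilon_m$. The letters $c,C$ denote positive absolute constants,
and $a\lesssim b$ means $a\le Cb$. We write $a_+=\max\{a,0\}$, and $\kl$ for the
Kullback--Leibler divergence between Bernoulli laws.

\subsection{Simple PAC-Bayesian Bounds}
\begin{theorem}[Seeger \cite{SEE02}; Maurer \cite{MAU04}; see \cite{GER15a}]
\label{thm:seeger}
Fix a prior $\cP$ and a loss with values in $\{0,1\}$. With probability at least
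$1-\delta$ over an i.i.d.\ sample of size $n$, for every $\cQ$, the $\cQ$-averages
$\hat p$ and $p$ of the empirical and true losses satisfy
$n\,\kl(\hat p\Vert p)\le\KL(\cQ\Vert\cP)+\ln(2\sqrt n/\delta)$.
\end{theorem}
We also use the identities \cite{LAC06,GER15a}
\begin{equation}\label{eq:identities}
\cR_D(G_\rho)=\tfrac12d_D+e_D,\qquad 1-2d_D=\E_{D}f_{\cQ}(\bm{x})^2,
\end{equation}
and the C-bound \cite{LAC06,GOY17}: if $\cR_D(G_\rho)<1/2$, then
\begin{equation}\label{eq:cbound}
\cR_D(\mathcal{B}_\rho)\le1-\frac{(1-2\cR_D(G_\rho))^2}{1-2d_D}.
\end{equation}
The standard way to estimate $d_P$ is to apply Theorem~\ref{thm:seeger} to pairs of
voters \cite{LAC06,GER15a,MAS20,VIA21}, which gives
\begin{equation}\label{eq:pair}
\kl(d_{\bT}\Vert d_P)\le\frac{2K_\rho+\ln(2\sqrt n/\delta)}{n}.
\end{equation}
The multi-view bounds of \cite{HEN24b} have this form, with R\'enyi divergences in
place of $\KL$. Near $d=1/2$, inequality \eqref{eq:pair} gives only the slow rate
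$\sqrt{K_\rho/n}$. Masegosa et al.~\cite{MAS20} point out this drawback of bounds
based on the disagreement.

\subsection{Analysis of Multi-view Domain Adaptation Bounds}
\begin{definition}[Multi-view domain disagreement \cite{HEN24}, after \cite{GER13}]
We put $\dis(Q,P)=|d_P-d_Q|$ and $\dis(\bS,\bT)=|d_{\bT}-d_{\bS}|$.
\end{definition}
With $\lambda_\rho=|e_P-e_Q|$, Theorem~6 of \cite{HEN24} states that
\[
\cR_P(G_\rho)\le\cR_Q(G_\rho)+\tfrac12\dis(Q,P)+\lambda_\rho .
\]
Following the single-view argument of \cite{GER15}, Corollary~4 of \cite{HEN24} bounds
the difference between $\dis(Q,P)$ and $\dis(\bS,\bT)$ by
\begin{equation}\label{eq:old}
\sqrt{\frac{2K_\rho+\ln(2\sqrt m/\delta)}{2m}}
+\sqrt{\frac{2K_\rho+\ln(2\sqrt n/\delta)}{2n}},
\end{equation}
where both disagreements and $K_\rho$ are averaged over the sample. Theorem~9 there is
a bound on the target Gibbs risk for $m=n$. Its remainder has order at least
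$\sqrt{K_\rho/m}$ for every choice of its parameters.

\begin{remark}
We compare with \eqref{eq:old} because the proof of Theorem~8 of \cite{HEN24}, on which
its Corollaries~1--3 rest, equates the mean of an absolute difference with a
difference of means. Corollaries~2 and~3 fail as stated. Take identical views, let
$Q_{\mathcal{X}}$ be uniform on $\{x_1,x_2\}$, and let $P_{\mathcal{X}}$ be the point
mass at $x_3$. Let the prior vote $+1$ at $x_1$ and independent fair signs at $x_2$ and
$x_3$. Changing the bias at $x_3$ costs $K_\rho\le\ln2$, keeps $d_Q=1/4$, and gives
$d_P=d_{\bT}$ any value in $[0,1/2]$. With the value $1/4$ we have
$\dis(Q,P)=0<\E\,\dis(\bS,\bT)$, so the left side of Corollary~3 is infinite. With the
value $d_{\bS}$ we have $\dis(\bS,\bT)=0$ while $\E\,\dis(Q,P)$ has order $m^{-1/2}$,
and Corollary~2 would give $O(1/m)$.
\end{remark}

\subsection{Analysis of Bounds for Quadratic and Smooth Losses}
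By \eqref{eq:identities}, estimating the disagreement amounts to estimating a squared
$L^2$ norm, so results from outside PAC-Bayesian theory apply. For smooth nonnegative
losses of a real prediction, Srebro et al.~\cite{SRE10} obtain a deviation that shrinks
with the loss. Combined with the Rademacher bound of Kakade et al.~\cite{KAK08} for
$\{\cQ:\KL(\cQ\Vert\cP)\le K\}$, their complexity term is $K\ln^3n$.

For finitely many voters, the quadratic problem is studied under the name of restricted
isometry. Building on Bourgain \cite{BOU14} and on Haviv and Regev \cite{HAV16},
Brugiapaglia et al.~\cite{BRU21} treat $N$ arbitrary bounded functions, with $\ln N$
times a squared logarithm as complexity term. The closest result to ours is due to
Burstein, Iosevich and Krause \cite{BUR26}. By an entropic descent argument they show
that $C_\eta\,s\ln(2s)\ln(2\eu N/s)$ random rows of a flat orthogonal $N\times N$
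transform give a restricted isometry of order $s$ and distortion $\eta$, where
$C_\eta$ depends on $\eta$. This matches the lower bound of B{\l}asiok et
al.~\cite{BLA19}. The single logarithm for such transforms, and the use of entropy to
reach it, are therefore theirs. We need arbitrary voters, priors and distributions,
and the exact dependence on the accuracy.

\section{Analysis of Optimal Multi-view Domain Adaptation PAC-Bayesian Bounds}
We state the general theorem, specialize it to the domain disagreement, show that the
result cannot be improved, and deduce the domain adaptation bound.

\subsection{General PAC-Bayesian Theorem for Smooth Losses of the Vote}
\label{sec:general}
In this subsection the examples $z$ lie in any standard Borel space, and the voters
take values in the unit ball of a separable real Hilbert space $\mathbb{H}$.

\begin{definition}
A measurable loss $\phi(t,z)\ge0$, $t\in\mathbb{H}$, is \emph{admissible} if, for every
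$z$, the map $\phi(\cdot,z)$ has a $2$-Lipschitz gradient on $\mathbb{H}$ and is at
most $1$ on the unit ball. We put $L_D(\cQ)=\E_{z\sim D}\,\phi(f_{\cQ}(z),z)$.
\end{definition}
The main example is $\phi(t,z)=\|t\|^2$.

\begin{theorem}\label{thm:general}
For any distribution $D$, any prior $\cP$, any admissible loss and any
$\delta\in(0,1]$, with probability at least $1-\delta$ over $\bS\sim D^m$, every $\cQ$
with $\KL(\cQ\Vert\cP)<\infty$ satisfies
\[
|L_D(\cQ)-L_{\bS}(\cQ)|\le
C\sqrt{\frac um\Big[\big(\KL(\cQ\Vert\cP)+1\big)\ln\frac{\eu}{u}+\ln\frac1\delta\Big]},
\]
where $u=\max\{L_D(\cQ),L_{\bS}(\cQ)\}$, and the right side is $0$ if $u=0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

The idea is as follows. We split the loss into about $\ln(\eu/u)$ scales and represent
each by a finite block of voters. Charging each block for all its information about
the sample would produce $\ln^2(\eu/u)$. We charge the main term of a scale only for
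the information that two blocks \emph{share}. Divided by the block sizes, these shared
informations telescope, so that all scales together cost as much as one.

\subsection{Specialization to the Multi-view Domain Disagreement}
For $d\in[0,1/2]$ and $\varepsilon\in(0,1]$ define
\[
\Gamma(d,\varepsilon)=\sqrt{d(1-2d)\,\varepsilon\ell}+\varepsilon\ell,
\qquad\text{where}\quad \ell=\ln\frac{\eu}{\max\{1-2d,\varepsilon\}}.
\]

\begin{theorem}\label{thm:dis}
For any domains $Q$ and $P$, any priors $\{\cP_v\}$ and hyper-prior $\pi$, any
$m,n\ge1$ and any $\delta\in(0,1]$, with probability at least $1-\delta$, all
posteriors satisfy $|d_Q-d_{\bS}|\le C\,\Gamma(d_{\bS},\varepsilon_m)$ and
$|d_P-d_{\bT}|\le C\,\Gamma(d_{\bT},\varepsilon_n)$. Hence
\[
\big|\dis(Q,P)-\dis(\bS,\bT)\big|
\le C\big[\Gamma(d_{\bS},\varepsilon_m)+\Gamma(d_{\bT},\varepsilon_n)\big].
\]
The same holds with $d_Q,d_P$ in place of $d_{\bS},d_{\bT}$ inside $\Gamma$.
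\end{theorem}
\begin{proof}
We apply Theorem~\ref{thm:general} to $\phi(t)=t^2$. The details are in
Appendix~\ref{app:dis}.
\end{proof}

One always has $\Gamma(d,\varepsilon)\lesssim\sqrt\varepsilon$, so the order is never
worse than that of \eqref{eq:old}. At the two ends, $\Gamma(0,\varepsilon)=\varepsilon$
and $\Gamma(1/2,\varepsilon)=\varepsilon\ln(\eu/\varepsilon)$. The fast rate near $0$
is already visible in \eqref{eq:pair}; the gain over \eqref{eq:pair} is near $1/2$.

Our proof gives a large constant $C$. For numerical use we add bounds in the styles of
Seeger and McAllester. They come from using three voters instead of two.

\begin{proposition}\label{prop:triple}
In the setting of Theorem~\ref{thm:dis}, each of the following holds for all posteriors
with probability at least $1-\delta$:
\begin{align}
\kl\big(\tfrac32d_{\bT}\,\big\Vert\,\tfrac32d_P\big)
&\le\frac{3K_\rho+\ln(2\sqrt n/\delta)}{n},\label{eq:triplekl}\\
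\big|\dis(Q,P)-\dis(\bS,\bT)\big|
&\le\frac12\sqrt{\Big(\frac1m+\frac1n\Big)\Big(3K_\rho+\ln\frac3\delta\Big)}.
\label{eq:triplemc}
\end{align}
Inequality \eqref{eq:triplekl} implies \eqref{eq:pair}, and the right side of
\eqref{eq:triplemc} is always strictly smaller than \eqref{eq:old}.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:triple}.
\end{proof}

\subsection{Optimality of the Bound}
\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for all $V,m,n\ge1$
and $K\ge2$.
\begin{enumerate}
\item[(i)] Let $a\in[0,1/2]$ and $b\in(0,1/2)$, with
$n\,b(1-2b)\ge CK\ln\frac{\eu}{1-2b}$. There are domains, voters and priors for which,
with probability at least $3/4$, some posterior has $K_\rho\le K$, $d_Q=a$, $d_P=b$ and
\[
\big|\dis(Q,P)-\dis(\bS,\bT)\big|\ge c\,\Gamma(b,K/n).
\]
\item[(ii)] Let $n\ge CK$. There are domains, voters and priors for which, with
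probability at least $3/4$, some posterior has $K_\rho\le K$, $d_{\bT}=1/2$ and
\[
\big|\dis(Q,P)-\dis(\bS,\bT)\big|\ge c\,\Gamma(1/2,K/n).
\]
\end{enumerate}
The same statements hold with source and target exchanged.
\end{theorem}
\begin{proof}
The posterior makes the voters agree on points that were sampled unusually often or
unusually rarely. See Appendix~\ref{app:lower}.
\end{proof}

If both domains satisfy the condition in (i), apply it to the one with the larger
$\Gamma$. At constant confidence, the sum in Theorem~\ref{thm:dis} is then attained up
to a constant factor, for every prescribed pair $(d_Q,d_P)$. Part (ii) shows that the
logarithm is also needed in the second term of $\Gamma$.

\subsection{The PAC-Bayesian DA-Bound}
\begin{theorem}\label{thm:da}
In the setting of Theorem~\ref{thm:dis}, with probability at least $1-\delta$, all
posteriors satisfy
\begin{equation}\label{eq:gibbs}
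\cR_P(G_\rho)\le e_{\bS}+\tfrac12d_{\bT}+\lambda_\rho
+C\big[\sqrt{e_{\bS}\,\varepsilon_m}+\varepsilon_m+\Gamma(d_{\bT},\varepsilon_n)\big].
\end{equation}
On the same event, put $\hat\mu=1-2d_{\bT}$ and
$\hat\gamma=(1-2e_{\bS}-d_{\bT}-2\lambda_\rho)_+$. If $\hat\mu>0$, then
\begin{equation}\label{eq:mv}
\cR_P(\mathcal{B}_\rho)\le\Big(1-\frac{\hat\gamma^2}{\hat\mu}\Big)_+
+C\sqrt{\frac{\varepsilon_m+\varepsilon_n\ln(\eu/\hat\mu)}{\hat\mu}}.
\end{equation}
\end{theorem}
\begin{proof}
We insert Theorem~\ref{thm:dis} into \eqref{eq:identities} and \eqref{eq:cbound}. See
Appendix~\ref{app:da}.
\end{proof}

Pairing the source joint error with the target disagreement is an idea of
\cite{GER20}. By \eqref{eq:identities},
$e_{\bS}+\frac12d_{\bT}\le\cR_{\bS}(G_\rho)+\frac12\dis(\bS,\bT)$, so the empirical part
of \eqref{eq:gibbs} is at most that of \cite[Theorem~9]{HEN24}. The target part of the
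remainder in \eqref{eq:mv} is small once
$\varepsilon_n\ll\hat\mu/\ln(\eu/\hat\mu)$. Controlling the denominator of
\eqref{eq:cbound} through \eqref{eq:pair} requires $\varepsilon_n\ll\hat\mu^2$.

\section{Discussions and Conclusion}
The table compares the sample sizes that suffice to estimate $\mu=1-2d\le1/2$ with
relative error $\eta$, uniformly over the votes considered and at constant confidence.
Here $K\ge2$ bounds the complexity.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
Method & Voters & Order of the sample size\\
\hline
Pairs of voters \cite{GER15a,HEN24,HEN24b} & any & $\eta^{-2}\mu^{-2}K$\\
Smoothness \cite{SRE10,KAK08} & any & $\eta^{-2}\mu^{-1}K\ln^3n$\\
Chaining \cite{BRU21} & $N$, bounded & $\eta^{-2}\mu^{-1}\ln(\eu N)\ln^2\frac{\eu}{\eta\mu}$\\
Entropic descent \cite{BUR26} & $N$, flat orthogonal & $C_\eta\,\mu^{-1}\ln(\eu N\mu)\ln\frac{\eu}{\mu}$\\
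Theorem~\ref{thm:dis} & any & $\eta^{-2}\mu^{-1}K\ln\frac{\eu}{\mu}$\\
\hline
\end{tabular}
\end{center}
By Theorem~\ref{thm:lower}, the last line has the right dependence on $\eta$, $\mu$ and
$K$ together.

Theorem~\ref{thm:general} does not depend on the dimension of $\mathbb{H}$, so it also
covers $k$ classes. Code the labels by the unit vectors of a regular simplex. Then
$\E_D\|f_{\cQ}\|^2=1-\frac{k}{k-1}d_D$, and the theorem estimates this quantity with a
constant independent of $k$.

It also gives the order of \cite{BUR26} for i.i.d.\ sampling from any bounded
orthonormal system, with an explicit dependence on $\eta$ and $\delta$.

\begin{corollary}\label{cor:rip}
Let $\varphi_1,\dots,\varphi_N$ be complex functions, orthonormal in $L^2(D)$, with
$|\varphi_j|\le B$. Let $1\le s\le N$, $\eta,\delta\in(0,1]$ and
\[
m\ge C\eta^{-2}B^2s\big[\ln(\eu B^2s)\ln(\eu N/s)+\ln(1/\delta)\big].
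\]
With probability at least $1-\delta$ over $(z_i)\sim D^m$, every $w\in\mathbb{C}^N$ with
$\|w\|_2=1$ and $\|w\|_1\le\sqrt s$ satisfies
$\big|\frac1m\sum_i|\sum_jw_j\varphi_j(z_i)|^2-1\big|\le\eta$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:rip}.
\end{proof}

Three limits remain. The constants in Theorems~\ref{thm:general}--\ref{thm:da} are not
optimized, and only Proposition~\ref{prop:triple} is ready for numerical use. The lower
bound concerns the empirical domain disagreement, not the risk bounds of
Theorem~\ref{thm:da}. Finally, as in \cite{GER20,HEN24}, the term $\lambda_\rho$ cannot
be estimated without target labels or further assumptions.

\begin{thebibliography}{99}
\bibitem{ALB96} Albanese, A., Bl\"omer, J., Edmonds, J., Luby, M., Sudan, M.: Priority
encoding transmission. IEEE Trans. Inf. Theory 42 (1996)
\bibitem{ASA18} Asadi, A., Abbe, E., Verd\'u, S.: Chaining mutual information and
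tightening generalization bounds. In: NeurIPS (2018)
\bibitem{BLA19} B{\l}asiok, J., Lopatto, P., Luh, K., Marcinek, J., Rao, S.: An improved
lower bound for sparse reconstruction from subsampled Hadamard matrices.
arXiv:1903.12135 (2019)
\bibitem{BOU14} Bourgain, J.: An improved estimate in the restricted isometry problem.
In: Geometric Aspects of Functional Analysis, LNM 2116 (2014)
\bibitem{BRU21} Brugiapaglia, S., Dirksen, S., Jung, H.C., Rauhut, H.: Sparse recovery in
bounded Riesz systems with applications to numerical methods for PDEs.
arXiv:2005.06994 (2020)
\bibitem{BU20} Bu, Y., Zou, S., Veeravalli, V.V.: Tightening mutual information-based
bounds on generalization error. IEEE J. Sel. Areas Inf. Theory 1 (2020)
\bibitem{BUR26} Burstein, W., Iosevich, A., Krause, B.: Fourier ratio and restricted
isometry via entropic descent. arXiv:2609.22568 (2026)
\bibitem{GER13} Germain, P., Habrard, A., Laviolette, F., Morvant, E.: A PAC-Bayesian
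approach for domain adaptation with specialization to linear classifiers. In: ICML
(2013)
\bibitem{GER15} Germain, P., Habrard, A., Laviolette, F., Morvant, E.: PAC-Bayesian
theorems for domain adaptation with specialization to linear classifiers.
arXiv:1503.06944 (2015)
\bibitem{GER20} Germain, P., Habrard, A., Laviolette, F., Morvant, E.: PAC-Bayes and
domain adaptation. Neurocomputing 379 (2020)
\bibitem{GER15a} Germain, P., Lacasse, A., Laviolette, F., Marchand, M., Roy, J.F.: Risk
bounds for the majority vote: from a PAC-Bayesian analysis to a learning algorithm.
JMLR 16 (2015)
\bibitem{GOY17} Goyal, A., Morvant, E., Germain, P., Amini, M.R.: PAC-Bayesian analysis
for a two-step hierarchical multiview learning approach. In: ECML-PKDD (2017)
\bibitem{GRO19} Gr{\o}nlund, A., Kamma, L., Larsen, K.G., Mathiasen, A., Nelson, J.:
Margin-based generalization lower bounds for boosted classifiers. In: NeurIPS (2019)
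\bibitem{HAV16} Haviv, I., Regev, O.: The restricted isometry property of subsampled
Fourier matrices. In: SODA (2016)
\bibitem{HEN24} Hennequin, M., Benabdeslem, K., Elghazel, H.: PAC-Bayesian domain
adaptation bounds for multi-view learning. arXiv:2401.01048 (2024)
\bibitem{HEN24b} Hennequin, M., Zitouni, A., Benabdeslem, K., Elghazel, H., Gaci, Y.:
Multi-view weighted majority vote learning: direct minimization of PAC-Bayesian bounds.
arXiv:2411.06276 (2024)
\bibitem{KAK08} Kakade, S.M., Sridharan, K., Tewari, A.: On the complexity of linear
prediction: risk bounds, margin bounds, and regularization. In: NIPS (2008)
\bibitem{KLE15} Klein, P., Young, N.E.: On the number of iterations for Dantzig--Wolfe
optimization and packing-covering approximation algorithms. SIAM J. Comput. 44 (2015)
\bibitem{LAC06} Lacasse, A., Laviolette, F., Marchand, M., Germain, P., Usunier, N.:
PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs
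classifier. In: NIPS (2006)
\bibitem{LAN01} Langford, J., Seeger, M., Megiddo, N.: An improved predictive accuracy
bound for averaging classifiers. In: ICML (2001)
\bibitem{MAR86} Marton, K.: A simple proof of the blowing-up lemma. IEEE Trans. Inf.
Theory 32 (1986)
\bibitem{MAS20} Masegosa, A.R., Lorenzen, S.S., Igel, C., Seldin, Y.: Second order
PAC-Bayesian bounds for the weighted majority vote. In: NeurIPS (2020)
\bibitem{MAU04} Maurer, A.: A note on the PAC Bayesian theorem. arXiv:cs/0411099 (2004)
\bibitem{PIN94} Pinelis, I.: Optimum bounds for the distributions of martingales in
Banach spaces. Ann. Probab. 22 (1994)
\bibitem{SCH98} Schapire, R.E., Freund, Y., Bartlett, P., Lee, W.S.: Boosting the margin:
a new explanation for the effectiveness of voting methods. Ann. Statist. 26 (1998)
\bibitem{SEE02} Seeger, M.: PAC-Bayesian generalisation error bounds for Gaussian process
classification. JMLR 3 (2002)
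\bibitem{SRE10} Srebro, N., Sridharan, K., Tewari, A.: Smoothness, low noise and fast
rates. In: NIPS (2010)
\bibitem{VIA21} Viallard, P., Germain, P., Habrard, A., Morvant, E.: Self-bounding
majority vote learning algorithms by the direct minimization of a tight PAC-Bayesian
C-bound. In: ECML-PKDD (2021)
\bibitem{XU17} Xu, A., Raginsky, M.: Information-theoretic analysis of generalization
capability of learning algorithms. In: NIPS (2017)
\end{thebibliography}

\appendix
\section{Mathematical Tools}
We write $I(\cdot\,;\cdot)$ for mutual information.

\begin{lemma}[Change of measure; Donsker--Varadhan]\label{lem:dv}
For probability measures $\alpha,\beta$ and a measurable $F$ bounded below,
$\E_\alpha F\le\KL(\alpha\Vert\beta)+\ln\E_\beta\eu^F$.
\end{lemma}

\begin{lemma}[Pinelis \cite{PIN94}]\label{lem:pinelis}
Let $\bar h$ be the average of $k$ i.i.d.\ vectors in the unit ball of $\mathbb{H}$.
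Then $\Prob(\|\bar h-\E\bar h\|>t)\le2\eu^{-kt^2/8}$ for $t>0$. In particular,
$\E\|\bar h-\E\bar h\|^4\lesssim k^{-2}$.
\end{lemma}

\begin{lemma}[Klein and Young \cite{KLE15}]\label{lem:ky}
Let $X$ be binomial with parameters $n$ and $p\le1/2$, and let $\tau>0$ satisfy
$3\le\tau^2\le np/4$. Then each of the events $X\ge np+\tau\sqrt{np}$ and
$X\le np-\tau\sqrt{np}$ has probability at least $\eu^{-9\tau^2}$.
\end{lemma}

\begin{lemma}[Smoothness; cf.\ \cite{SRE10}]\label{lem:smooth}
Let $\phi=\phi(\cdot,z)$ be admissible. Then $\sqrt\phi$ is $1$-Lipschitz, and
$\big|\phi(\frac{t+t'}2)-\frac12\phi(t)-\frac12\phi(t')\big|\le\frac14\|t-t'\|^2$.
\end{lemma}
\begin{proof}
We have $|\phi(t+w)-\phi(t)-\langle\nabla\phi(t),w\rangle|\le\|w\|^2$. Applied at the
midpoint, this gives the second claim. Taking $w=-\nabla\phi(t)/2$ and using
$\phi\ge0$ gives $\|\nabla\phi(t)\|^2\le4\phi(t)$. Hence
$\phi(t+w)\le(\sqrt{\phi(t)}+\|w\|)^2$ for all $w$. \qed
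\end{proof}

\begin{lemma}[Weighted change of measure]\label{lem:weighted}
Let $\KL(\alpha\Vert\beta)<\infty$, and let $\Delta,M,W$ be bounded measurable functions
with $M,W\ge0$ and $|\Delta|\le MW$. Then
\begin{equation}\label{eq:weighted}
(\E_\alpha\Delta-\E_\beta\Delta)^2\le
\KL(\alpha\Vert\beta)\big(\E_\alpha M^2+2\,\E_\beta[M^2W^2\eu^{W^2}]\big).
\end{equation}
In particular, with $W=1$ and $M=|\Delta|$,
\begin{equation}\label{eq:unweighted}
(\E_\alpha\Delta-\E_\beta\Delta)^2\le
6\,\KL(\alpha\Vert\beta)\,(\E_\alpha\Delta^2+\E_\beta\Delta^2).
\end{equation}
\end{lemma}
\begin{proof}
For $t\in\mathbb{R}$ let $F=t\Delta-t^2M^2/4$ and $a=\min\{t\Delta,W^2\}$. Since
$|t|MW\le t^2M^2/4+W^2$, we have $F\le a$. Also $|a|\le|t\Delta|$. Therefore
\[
\eu^F\le1+a+\tfrac12a^2\eu^{a_+}\le1+t\Delta+\tfrac12t^2M^2W^2\eu^{W^2}.
\]
Lemma~\ref{lem:dv} and $\ln x\le x-1$ give
\[
t(\E_\alpha\Delta-\E_\beta\Delta)\le\KL(\alpha\Vert\beta)
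+\tfrac14t^2\big(\E_\alpha M^2+2\,\E_\beta[M^2W^2\eu^{W^2}]\big).
\]
Optimizing over $t$ proves \eqref{eq:weighted}. \qed
\end{proof}

\begin{lemma}[One coordinate; cf.\ \cite{XU17,BU20}]\label{lem:coordinate}
Let $A$ and $\bS=(z_1,\dots,z_m)$ be jointly distributed, with
$\KL(\law(\bS)\Vert D^m)\le\kappa$. Let $U$ be uniform on $\{1,\dots,m\}$ and independent
of $(A,\bS)$. Then
\[
\KL\big(\law(A,z_U)\,\Vert\,\law(A)\otimes D\big)\le\frac{I(A;\bS)+\kappa}{m}.
\]
\end{lemma}
\begin{proof}
The chain rule gives $\E\,\KL(\law(\bS\mid A)\Vert D^m)\le I(A;\bS)+\kappa$. For any law
$\sigma$ with marginals $\sigma_i$, the chain rule and convexity give
\[
\KL(\sigma\Vert D^m)\ge\sum_i\KL(\sigma_i\Vert D)
\ge m\,\KL\Big(\frac1m\sum_i\sigma_i\,\Big\Vert\,D\Big).
\]
Apply this to $\sigma=\law(\bS\mid A)$ and average over $A$. \qed
\end{proof}

\begin{lemma}[Shared information]\label{lem:shared}
Let $\cQ_{\bS}$ be a posterior with $\E\,\KL(\cQ_{\bS}\Vert\cP)\le K<\infty$. Given $\bS$,
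let $H$ and $H'$ be independent blocks, each of $N$ i.i.d.\ voters from $\cQ_{\bS}$. Put
$I_N=I(H;\bS)$ and $\widetilde I_N=I(H;H')$. Then
\[
I_N\le NK\qquad\text{and}\qquad\sum_{l\ge0}\frac{\widetilde I_{2^lN}}{2^{l+1}N}\le K.
\]
\end{lemma}
\begin{proof}
First, $I_N\le\E\,\KL(\cQ_{\bS}^N\Vert\cP^N)\le NK$. By conditional independence and the
chain rule,
\[
I_N=I(H';\bS,H)=\widetilde I_N+I(H';\bS\mid H)=\widetilde I_N+I_{2N}-I_N.
\]
Thus $\widetilde I_N/(2N)=I_N/N-I_{2N}/(2N)$, and the series telescopes to at most
$I_N/N$. \qed
\end{proof}

The last tool is a routine variant of \eqref{eq:pair} without the term $\ln\sqrt n$.

\begin{lemma}\label{lem:hellinger}
Fix one of the two quantities $d_D$, $e_D$, and call it $p$. Let $\hat p$ be its
empirical value on $n$ i.i.d.\ examples. With probability at least $1-\delta$, all
posteriors satisfy
$|p-\hat p|\lesssim\sqrt{\min\{p,\hat p\}\,\varepsilon_n}+\varepsilon_n$.
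\end{lemma}
\begin{proof}
For a fixed pair of voters, let $Y$ be $n$ times the $\kl$ divergence between its
empirical and true losses. Chernoff's bound gives $\Prob(Y>t)\le2\eu^{-t}$, so
$\E\eu^{Y/2}\le3$. By Markov's inequality, $\E_{\cP^2}\eu^{Y/2}\le3/\delta$ with
probability at least $1-\delta$. On that event, Lemma~\ref{lem:dv} and the convexity of
$\kl$ give
\[
(\sqrt{\hat p}-\sqrt p)^2\le\kl(\hat p\Vert p)\le\frac2n\Big(2K_\rho+\ln\frac3\delta\Big).
\]
Finally, $|p-\hat p|=2x\sqrt{\min\{p,\hat p\}}+x^2$ with
$x=|\sqrt{\hat p}-\sqrt p|\le1$. \qed
\end{proof}

\section{Detailed Proof of Theorem~\ref{thm:general}}\label{app:general}
Several ingredients have known origins. Replacing a vote by sampled voters is Maurey's
method, used for margin bounds in \cite{SCH98,LAN01}. Splitting by magnitude comes from
\cite{BOU14,HAV16}. Mutual information is used to bound generalization in
\cite{XU17,BU20}, and across scales in \cite{ASA18}. The telescoping in
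Lemma~\ref{lem:shared} is modelled on the converse for priority encoding \cite{ALB96}.
Conditioning on the bad event is Marton's argument \cite{MAR86}. The step that we
believe to be new is Step~3, which connects the deviation at one scale with the shared
information.

We first prove a bound in expectation, for a sample that need not be i.i.d.

\begin{proposition}\label{prop:mean}
Let $\bS=(z_1,\dots,z_m)$ satisfy $\KL(\law(\bS)\Vert D^m)\le\kappa<\infty$. Let
$\cQ_{\bS}$ depend measurably on $\bS$, with
$\E\,\KL(\cQ_{\bS}\Vert\cP)\le K<\infty$. Suppose that $\E L_{\bS}(\cQ_{\bS})$ and
$\E L_D(\cQ_{\bS})$ are both at most $u\in(0,1]$. Then, for an absolute constant $C_0$,
\[
\big|\E L_{\bS}(\cQ_{\bS})-\E L_D(\cQ_{\bS})\big|\le
C_0\sqrt{\frac um\Big(K\ln\frac{\eu}{u}+\kappa\Big)}.
\]
\end{proposition}

\begin{proof}
Given $\bS$, all voters below are drawn independently from $\cQ_{\bS}$. Let $U$ be a
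uniform index and let $Z\sim D$, each independent of everything else. Put $\hat Z=z_U$
and $s(z)=\sqrt{\phi(f_{\cQ_{\bS}}(z),z)}$. We must bound
$|\E s(\hat Z)^2-\E s(Z)^2|$.

\medskip\noindent\textit{Step 1: decomposition into scales.}
Let $J=\lceil\log_4(1/u)\rceil$ and, for $0\le j\le J$,
\[
\theta_j=2^{-j},\qquad k_j=2^{14}(J+1)\,4^j,\qquad q=\eu^{-4(J+1)}.
\]
Then $\theta_J^2\le u$, $J+1\le2\ln(\eu/u)$, $q\le16^{-J}$ and $k_j\theta_j^2=k_0$. Put
$\chi_j(t)=\min\{1,(2-t/\theta_j)_+\}$ for $j\le J$, and $\chi_{J+1}=0$.

A block $H$ at scale $j$ consists of $6k_j$ voters, in three groups of sizes $k_j$,
$k_j$ and $4k_j$. Let $t_i$ be the average output of group $i$ at $z$, and let
$s_i=\sqrt{\phi(t_i,z)}\in[0,1]$. Define the following functions of $(H,z)$:
\[
\omega_j=\chi_j(s_2)-\chi_{j+1}(s_3)\in[-1,1],\qquad\psi_j=s_1^2\,\omega_j.
\]
The third group at scale $j$ has the size of the second group at scale $j+1$, and
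$\chi_0=1$ on $[0,1]$. Hence $\sum_{j=0}^J\E[\omega_j(H,z)\mid\bS]=1$ for every $z$. It
follows that
\begin{equation}\label{eq:split}
\E s(\hat Z)^2-\E s(Z)^2=\sum_{j=0}^J(A_j+B_j),
\end{equation}
where $A_j=\E\psi_j(H,\hat Z)-\E\psi_j(H,Z)$, and $B_j$ is the same difference with
$(s^2-s_1^2)\omega_j$ in place of $\psi_j$.

Let $\iota_j(z)=\Ind[s(z)>\theta_j/4]$ for $j<J$, and $\iota_J=1$. Put
\[
\nu_j=\theta_j^2\,\E[\iota_j(\hat Z)+\iota_j(Z)]+\frac{q}{\theta_j^2},\qquad
a_j=\frac{K+\theta_j^2\kappa}{m},\qquad
b_j=\frac{\theta_j^2\,\widetilde I_{6k_j}}{m},
\]
and $\varepsilon=(K\ln(\eu/u)+\kappa)/m$. Summing geometric series gives
$\sum_{j<J}\theta_j^2\iota_j\le\frac{64}3s^2$ and
$\sum_jq\theta_j^{-2}\le\frac43u$. Lemma~\ref{lem:shared}, with $N=6k_0$, gives
\[
\sum_jb_j=\frac{12k_0}{m}\sum_j\frac{\widetilde I_{6k_j}}{12k_j}\le\frac{12k_0K}{m}.
\]
Therefore
\begin{equation}\label{eq:sums}
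\sum_j\nu_j\lesssim u,\qquad\sum_j(a_j+b_j)\lesssim\varepsilon.
\end{equation}

\medskip\noindent\textit{Step 2: estimates at one scale.}
In Steps 2--4 we fix $j$ and drop it from $\theta,k,\omega,\psi,\iota$. Call $(H,z)$
\emph{accurate} if $\max_i|s_i-s(z)|\le\theta/16$. By Lemmas~\ref{lem:pinelis}
and~\ref{lem:smooth}, for fixed $\bS$ and $z$,
\begin{equation}\label{eq:accurate}
\Prob[(H,z)\text{ is not accurate}\mid\bS]\le6\eu^{-k\theta^2/2^{11}}=6q^2.
\end{equation}
If $\omega\ne0$, the two cutoffs are neither both $0$ nor both $1$. Hence
\begin{equation}\label{eq:gate}
\omega\ne0\ \Longrightarrow\ \min\{s_2,s_3\}<2\theta
\ \text{ and, if $j<J$, }\ \max\{s_2,s_3\}>\theta/2.
\end{equation}
If in addition $(H,z)$ is accurate, then $s_1\le17\theta/8$ and $\iota(z)=1$.

Define $g=\Ind[\omega\ne0]\max\{\theta,s_1\}^2/\theta$. Then $|\psi|\le\theta g$, and
\begin{equation}\label{eq:envelope}
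g^2\le25\,\theta^2\,\iota(z)\,\Ind[\omega\ne0]+\theta^{-2}\,\Ind[(H,z)\text{ is not accurate}].
\end{equation}
With \eqref{eq:accurate}, these facts give
\begin{equation}\label{eq:moments}
\theta^2\,\Prob(\omega\ne0)+\E g^2\lesssim\nu_j
\qquad\text{at both $(H,\hat Z)$ and $(H,Z)$.}
\end{equation}

Let $H'$ be a second block. Primes denote values at $(H',z)$, and we put
$\xi=\max_i|s_i-s_i'|$. We claim that
\begin{equation}\label{eq:lipschitz}
|\psi-\psi'|\le4(g+g')\,\xi.
\end{equation}
This is clear if $\omega=\omega'=0$. Otherwise assume by symmetry that $\omega\ne0$, and
write
\[
\psi-\psi'=s_1^2(\omega-\omega')+\omega'(s_1+s_1')(s_1-s_1').
\]
The claim follows from $|\omega-\omega'|\le3\xi/\theta$, $s_1^2\le\theta g$, $s_1\le g$
and $|\omega'|s_1'\le g'$.

\medskip\noindent\textit{Step 3: the main term, by resampling.}
Draw $\bS^*$ from the conditional law of $\bS$ given $H'$, independently of $(\bS,H)$
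given $H'$. Let $Z^*$ be its $U$-th point. Then $H\to\bS\to H'\to\bS^*$ is a Markov
chain, and $(H',\bS^*)$ has the law of $(H',\bS)$. Consequently:
\begin{enumerate}
\item[(a)] $(H',Z^*)$ has the law of $(H',\hat Z)$;
\item[(b)] given $(\bS,Z^*)$, the block $H$ is still i.i.d.\ from $\cQ_{\bS}$;
\item[(c)] $I(H;\bS^*)\le\widetilde I_{6k}$ and $I(H,H';\bS^*)=I_{6k}\le6kK$.
\end{enumerate}
Let $\alpha=\law(H,H',Z^*)$ and $\beta=\law(H,H',Z)$. By (c),
Lemma~\ref{lem:coordinate} applied to $\bS^*$, and $1/k\le\theta^2$,
\begin{equation}\label{eq:costs}
\theta^2\,\KL\big(\law(H,Z^*)\Vert\law(H,Z)\big)\le a_j+b_j,\qquad
\frac{\KL(\alpha\Vert\beta)}{k}\le6a_j.
\end{equation}
By (a),
\begin{equation}\label{eq:twoterms}
A_j=\E_\alpha\psi'-\E_\beta\psi'
=\big[\E_\alpha\psi-\E_\beta\psi\big]
+\big[\E_\alpha(\psi'-\psi)-\E_\beta(\psi'-\psi)\big].
\end{equation}

We first bound the second moments under $\alpha$. By \eqref{eq:accurate},
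$\beta(\xi>\theta/8)\le12q^2$. Lemma~\ref{lem:dv} with
$F=\ln(1/q)\,\Ind[\xi>\theta/8]$ gives
\[
\ln(1/q)\,\alpha(\xi>\theta/8)\le\KL(\alpha\Vert\beta)+12q.
\]
Since $\ln(1/q)=2^{-12}k\theta^2\ge1$, it follows from \eqref{eq:costs} that
$\theta^2\alpha(\xi>\theta/8)\lesssim a_j+\nu_j$.

Let $j<J$. If $\omega\ne0$ and $\xi\le\theta/8$, then
$\max\{s_2',s_3'\}>3\theta/8$ by \eqref{eq:gate}. This last event involves only
$(H',Z^*)$, so by (a) we may compute its probability at $(H',\hat Z)$. There it implies
that $\iota(\hat Z)=1$ or that $(H',\hat Z)$ is not accurate. Hence
\[
\theta^2\alpha(\omega\ne0)\le
\theta^2\big[\alpha(\xi>\theta/8)+\E\iota(\hat Z)+6q^2\big]\lesssim a_j+\nu_j.
\]
For $j=J$ the final bound holds because $\theta^2\le\nu_J$. By (b), estimate
\eqref{eq:accurate} applies at $(H,Z^*)$, so \eqref{eq:envelope} gives
$\E_\alpha g^2\lesssim a_j+\nu_j$. By (a) and \eqref{eq:moments},
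$\E_\alpha g'^2\lesssim\nu_j$. Altogether,
\begin{equation}\label{eq:alphamoments}
\E_\alpha(g^2+g'^2)\lesssim a_j+\nu_j.
\end{equation}

The first bracket in \eqref{eq:twoterms} involves only the laws of $(H,Z^*)$ and
$(H,Z)$. Apply \eqref{eq:unweighted} to these two laws, and use $|\psi|\le\theta g$ with
\eqref{eq:moments}, \eqref{eq:costs} and \eqref{eq:alphamoments}. The square of the
bracket is $\lesssim(a_j+b_j)(a_j+\nu_j)$.

For the second bracket, put $W=\sqrt k\,\xi/16$ and $M=64(g+g')/\sqrt k$. Then
$|\psi'-\psi|\le MW$ by \eqref{eq:lipschitz}. At the point $Z$,
Lemmas~\ref{lem:pinelis} and~\ref{lem:smooth} give
$\Prob(W>w\mid\bS,Z)\le12\eu^{-8w^2}$, so $\E[W^4\eu^{2W^2}\mid\bS,Z]\lesssim1$. Now use
\eqref{eq:envelope}, \eqref{eq:accurate} and the Cauchy--Schwarz inequality given
$(\bS,Z)$. As $\iota(Z)$ is a function of $(\bS,Z)$, we obtain
\[
\E_\beta\big[(g^2+g'^2)W^2\eu^{W^2}\big]\lesssim
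\theta^2\,\E\iota(Z)+\theta^{-2}q\le\nu_j.
\]
By \eqref{eq:weighted}, \eqref{eq:costs} and \eqref{eq:alphamoments}, the square of the
second bracket is $\lesssim a_j(a_j+\nu_j)$. Thus
\begin{equation}\label{eq:A}
|A_j|\lesssim\sqrt{(a_j+b_j)(a_j+\nu_j)}.
\end{equation}

\medskip\noindent\textit{Step 4: the bias term.}
For $l\ge0$, let $t$ and $t'$ be the average outputs at $z$ of two further groups of
$2^lk$ voters each, and put
\[
T_l=\phi\big(\tfrac{t+t'}2,z\big)-\tfrac12\phi(t,z)-\tfrac12\phi(t',z).
\]
Fix $\bS$ and $z$. Lemmas~\ref{lem:pinelis} and~\ref{lem:smooth} give
$\E[T_l^2\mid\bS]\lesssim(2^lk)^{-2}$. The series $\sum_l\E[T_l\mid\bS]$ telescopes to
$s(z)^2-\E[s_1^2\mid\bS]$. Given $\bS$, the variable $\omega$ is independent of $s_1$ and
of $T_l$. Hence
\[
\E[(s^2-s_1^2)\omega\mid\bS]=\sum_{l\ge0}\E[T_l\,\omega\mid\bS],
\]
with uniform convergence. By the same independence and \eqref{eq:moments},
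$\E(T_l\omega)^2\lesssim\nu_j/(2^lk\theta)^2$ at both $\hat Z$ and $Z$.

The function $T_l\omega$ involves at most $8\cdot2^lk$ voters. By
Lemmas~\ref{lem:coordinate} and~\ref{lem:shared}, the divergence of their joint law with
$\hat Z$ from their joint law with $Z$ is at most
$(8\cdot2^lkK+\kappa)/m\le8\cdot2^lk\,a_j$. So \eqref{eq:unweighted} gives
\begin{equation}\label{eq:B}
|B_j|\lesssim\sum_{l\ge0}\sqrt{\frac{a_j\nu_j}{2^lk\theta^2}}\lesssim\sqrt{a_j\nu_j}.
\end{equation}

\medskip\noindent\textit{Step 5: summation.}
Insert \eqref{eq:A} and \eqref{eq:B} into \eqref{eq:split}. The Cauchy--Schwarz
inequality and \eqref{eq:sums} give
\[
|\E s(\hat Z)^2-\E s(Z)^2|\lesssim\sqrt{\varepsilon(u+\varepsilon)}.
\]
If $\varepsilon\le u$, this is the claim. Otherwise the left side is at most
$u\le\sqrt{u\varepsilon}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:general}]
For integers $i\ge1$ and $l\ge0$, put $u_l=\min\{1,2^{1-l}\}$,
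$\delta_{il}=2^{-i-l-2}\delta$ and
\[
t_{il}=C_0\sqrt{\frac{u_l}m\Big(i\ln\frac{\eu}{u_l}+\ln\frac1{\delta_{il}}\Big)}.
\]
Let $E_{il}^\pm$ be the event that some $\cQ$ with $\KL(\cQ\Vert\cP)\le i$ satisfies
\[
\max\{L_{\bS}(\cQ),L_D(\cQ)\}<2^{1-l}\quad\text{and}\quad
\pm\big(L_{\bS}(\cQ)-L_D(\cQ)\big)>t_{il}.
\]
The space $L^1(\cP)$ is separable, and these two conditions are open in total variation.
We may thus restrict $\cQ$ to a fixed countable dense subset of
$\{\KL(\cdot\Vert\cP)\le i\}$. So $E_{il}^\pm$ is measurable, and on it the first witness
$\cQ_{\bS}$ in an enumeration depends measurably on $\bS$.

Suppose that $\Prob(E_{il}^\pm)>\delta_{il}$. The law of $\bS$ conditioned on this event
has divergence less than $\ln(1/\delta_{il})$ from $D^m$. Under that law,
Proposition~\ref{prop:mean} bounds the mean of
$\pm(L_{\bS}(\cQ_{\bS})-L_D(\cQ_{\bS}))$ by $t_{il}$, a contradiction. Hence the union of
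all the events $E_{il}^\pm$ has probability at most $2\sum_{i,l}\delta_{il}=\delta$.

Outside this union, consider any $\cQ$ with $u>0$. Take
$i=\lfloor\KL(\cQ\Vert\cP)\rfloor+1$, and $l$ such that $2^{-l}\le u<2^{1-l}$. Then
$|L_{\bS}(\cQ)-L_D(\cQ)|\le t_{il}$. Since $u\le u_l\le2u$ and
$i+l+2\lesssim i\ln(\eu/u)$, the theorem follows. \qed
\end{proof}

\section{Detailed Proof of Theorem~\ref{thm:dis}}\label{app:dis}
\begin{proof}
On each domain, apply Theorem~\ref{thm:general} with $\phi(t)=t^2$, and
Lemma~\ref{lem:hellinger} for the disagreement. Use the confidence parameter $\delta/4$
each time. We treat the target; the source is identical. If $\varepsilon_n=1$, then
$\Gamma\ge1$ and there is nothing to prove, so assume $\varepsilon_n<1$.

Let $d$ be either $d_P$ or $d_{\bT}$, and let $\ell$ be the logarithm in
$\Gamma(d,\varepsilon_n)$. Put $x=2|d_P-d_{\bT}|$. If $d\le1/4$, then $1-2d\ge1/2$, and
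Lemma~\ref{lem:hellinger} gives
$x\lesssim\sqrt{d\varepsilon_n}+\varepsilon_n\lesssim\Gamma(d,\varepsilon_n)$.

Now let $d>1/4$ and $u=\max\{1-2d_P,1-2d_{\bT}\}$. If $u\le\varepsilon_n$, then
$x\le\varepsilon_n$. Otherwise $\ln(\eu/u)\le\ell$, and Theorem~\ref{thm:general} with
\eqref{eq:identities} gives
\[
x^2\lesssim u\,\varepsilon_n\ell\le(1-2d+x)\,\varepsilon_n\ell.
\]
Thus $x\lesssim\sqrt{(1-2d)\varepsilon_n\ell}+\varepsilon_n\ell
\lesssim\Gamma(d,\varepsilon_n)$. Finally,
$|\dis(Q,P)-\dis(\bS,\bT)|\le|d_Q-d_{\bS}|+|d_P-d_{\bT}|$. \qed
\end{proof}

\section{Detailed Proof of Proposition~\ref{prop:triple}}\label{app:triple}
\begin{proof}
For a triple of voters, let $p_D$ be the probability under $D$ that they are not
unanimous. Among three signs that are not all equal, exactly two of the three pairs
disagree. Hence $\E_{\cQ^3}p_D=\frac32d_D$. Since $\KL(\cQ^3\Vert\cP^3)=3K_\rho$,
Theorem~\ref{thm:seeger} gives \eqref{eq:triplekl}. By joint convexity,
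$\kl(d_{\bT}\Vert d_P)\le\frac23\kl(\frac32d_{\bT}\Vert\frac32d_P)$, so \eqref{eq:pair}
follows.

For a fixed triple put $\Delta=\frac23[(p_{\bT}-p_P)-(p_{\bS}-p_Q)]$, and let
$\sigma^2=\frac19(\frac1m+\frac1n)$. Hoeffding's lemma gives
$\E\eu^{t\Delta}\le\eu^{t^2\sigma^2/2}$ for all real $t$. Averaging over a centered
Gaussian $t$ of variance $8/(9\sigma^2)$ yields $\E\eu^{4\Delta^2/(9\sigma^2)}\le3$. By
Markov's inequality, Lemma~\ref{lem:dv} and Jensen's inequality, with probability at
least $1-\delta$, all posteriors satisfy
\[
\frac{4}{9\sigma^2}\big(\E_{\cQ^3}\Delta\big)^2\le3K_\rho+\ln\frac3\delta.
\]
As $\E_{\cQ^3}\Delta=(d_{\bT}-d_{\bS})-(d_P-d_Q)$, this proves \eqref{eq:triplemc}. The
square of \eqref{eq:old} is at least
$(\frac1m+\frac1n)(K_\rho+\frac12\ln\frac2\delta)$, and
$\frac14\ln\frac3\delta<\frac12\ln\frac2\delta$. This gives the last claim. \qed
\end{proof}

\section{Detailed Proof of Theorem~\ref{thm:lower}}\label{app:lower}
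Rarely sampled points also drive the lower bounds of \cite{GRO19,BLA19}.

\begin{proof}
All views are copies of the set $\{x_*,x_0,x_1,\dots,x_N\}$, and an example takes the
same value in every view. We take $\rho=\pi$, with the same prior and the same posterior
in every view. Labels play no role.

The voters are all sign functions on this set. Under the prior their values are
independent. They equal $+1$ at $x_0$ and are fair signs at $x_1,\dots,x_N$. At $x_*$
they equal $+1$ with a probability $w$ such that $2w(1-w)=a$. The source marginal is the
point mass at $x_*$. The target marginal gives mass $p$ to each of $x_1,\dots,x_N$ and
the remaining mass to $x_0$.

Let $r=\lfloor K/2\rfloor\ge K/4$. For $A\subset\{1,\dots,N\}$ with $|A|=2r$, let $\cQ_A$
be the prior conditioned on voting $+1$ at every $x_i$ with $i\in A$. Let $X_i$ be the
number of occurrences of $x_i$ in $\bT$. The posterior $\cQ_A$ has
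$K_\rho=2r\ln2\le K$ and
\[
d_Q=d_{\bS}=a,\qquad d_P=\tfrac12(N-2r)p,\qquad
d_{\bT}=\frac1{2n}\sum_{1\le i\le N,\ i\notin A}X_i.
\]

For $i\ne i'$, the law of $X_{i'}$ given $X_i$ is binomial with $n-X_i$ trials, so it
decreases stochastically in $X_i$. For any threshold $t$, the indicators
$\Ind[X_i\ge t]$ therefore have nonpositive covariances, and so do the indicators
$\Ind[X_i\le t]$. Each of the two sums has variance at most its mean. By Chebyshev's
inequality:
\begin{itemize}
\item[$(*)$] if such a sum has mean at least $32r$, then it is at least $2r$ with
probability at least $7/8$.
\end{itemize}

\noindent\textit{Part (i).} Choose
\[
M=\Big\lceil\frac{16\eu^{27}}{1-2b}\Big\rceil,\quad N=2rM,\quad
p=\frac{b}{r(M-1)},\quad\tau^2=3+\frac19\ln\frac1{1-2b}.
\]
Then $Np=2bM/(M-1)\le1$, $p\le1/2$, $d_P=b$ and $rp\ge b(1-2b)/(16\eu^{27})$. If $C$ is
large enough, the hypothesis gives $np\ge4\tau^2$.

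Call $i$ \emph{heavy} if $X_i\ge np+\tau\sqrt{np}$, and \emph{light} if
$X_i\le np-\tau\sqrt{np}$. By Lemma~\ref{lem:ky}, the expected number of indices of each
kind is at least $N\eu^{-27}(1-2b)\ge32r$. By $(*)$, with probability at least $3/4$
there are at least $2r$ of each.

On this event let $A_0$ consist of $2r$ light indices. Replace $r$ of them by heavy
indices to get $A_1$, and then the other $r$ to get $A_2$. The three values of $d_{\bT}$
differ pairwise by at least
\[
\Sigma=r\tau\sqrt{p/n}\gtrsim\sqrt{b(1-2b)\frac Kn\ln\frac{\eu}{1-2b}}
\ge\tfrac12\Gamma(b,K/n),
\]
where the last step uses the hypothesis on $n$. The error to be bounded equals
\[
\big||d_{\bT}-a|-|b-a|\big|=\min\{|d_{\bT}-b|,\ |d_{\bT}-(2a-b)|\}.
\]
Each of the two points $b$ and $2a-b$ is at distance less than $\Sigma/2$ from at most
one of the three values. So one of the three posteriors has error at least $\Sigma/2$.

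\medskip\noindent\textit{Part (ii).} Take $a=0$, $N=\lceil4n/\ln(n/r)\rceil$ and
$p=1/N$. The expected number of indices with $X_i=0$ is
\[
N(1-1/N)^n\ge N\eu^{-2n/N}\ge\frac{4r\sqrt{n/r}}{\ln(n/r)}\ge32r
\]
if $C$ is large enough. By $(*)$, with probability at least $7/8$ we can choose $A$ among
these indices. Then $d_{\bT}=1/2$ and $d_P=1/2-r/N$, and
$r/N\gtrsim(K/n)\ln(\eu n/K)=\Gamma(1/2,K/n)$.

Only the marginals were used, so source and target can be exchanged. \qed
\end{proof}

\section{Detailed Proof of Theorem~\ref{thm:da}}\label{app:da}
\begin{proof}
By \eqref{eq:identities}, $\cR_P(G_\rho)\le e_Q+\frac12d_P+\lambda_\rho$. Bound $e_Q$ by
Lemma~\ref{lem:hellinger} and $d_P$ by Theorem~\ref{thm:dis}, each with confidence
parameter $\delta/2$. This proves \eqref{eq:gibbs}.

Put $\zeta=\sqrt{\varepsilon_m+\varepsilon_n\ln(\eu/\hat\mu)}$. We may assume
$\zeta\le1$, since otherwise \eqref{eq:mv} is trivial. Let $\mu=1-2d_P$ and
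$\gamma=(1-2\cR_P(G_\rho))_+$. We have
$\Gamma(d_{\bT},\varepsilon_n)\le\zeta\sqrt{\hat\mu}+\zeta^2$. So, on the same event,
\eqref{eq:gibbs} and Theorem~\ref{thm:dis} give
\[
\hat\gamma\le\gamma+C\zeta,\qquad\sqrt\mu\le\sqrt{\hat\mu}+C\zeta.
\]
Let $t=\gamma/\sqrt\mu$ if $\gamma>0$, and $t=0$ otherwise. Since
$1-2\cR_P(G_\rho)=\E_P[yf_{\cQ}(\bm{x})]$, the Cauchy--Schwarz inequality gives $t\le1$.
By \eqref{eq:cbound}, $\cR_P(\mathcal{B}_\rho)\le1-t^2$. The two displayed inequalities
give $\hat\gamma\le t\sqrt{\hat\mu}+2C\zeta$, so
\[
\min\{1,\hat\gamma/\sqrt{\hat\mu}\}\le t+2C\zeta/\sqrt{\hat\mu}.
\]
Squaring is increasing and $2$-Lipschitz on $[0,1]$, and \eqref{eq:mv} follows. \qed
\end{proof}

\section{Detailed Proof of Corollary~\ref{cor:rip}}\label{app:rip}
\begin{proof}
Take $\mathbb{H}=\mathbb{C}$ and $\phi(t)=|t|^2$. The voters are the zero function, with
prior mass $1/2$, and the $4N$ functions $\zeta\varphi_j/B$ for
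$\zeta\in\{\pm1,\pm\mathrm{i}\}$, with prior mass $1/(8N)$ each.

Write $w_j=\sum_\zeta\zeta w_{j\zeta}$, where the $w_{j\zeta}\ge0$ are the positive and
negative parts of the real and imaginary parts of $w_j$. Then $\sum w_{j\zeta}^2=1$ and
$\sum w_{j\zeta}\le\sqrt{2s}$. Let $\cQ$ give mass $w_{j\zeta}/\sqrt{2s}$ to the voter
$(j,\zeta)$ and the remaining mass to zero. Then
$f_{\cQ}=\sum_jw_j\varphi_j/(B\sqrt{2s})$, so $L_D(\cQ)=\mu:=1/(2B^2s)$. By Jensen's
inequality,
\[
\KL(\cQ\Vert\cP)\le\ln\sum_h\frac{\cQ(h)^2}{\cP(h)}\le\ln\Big(2+\frac{4N}s\Big).
\]
Put $x=|L_{\bS}(\cQ)-\mu|$. In Theorem~\ref{thm:general} we have $\mu\le u\le\mu+x$. If
the constant in the hypothesis on $m$ is large enough, that theorem gives
$x^2\le\frac12\eta^2\mu(\mu+x)$ for all $w$ at once. This forces $x\le\mu$, and then
$x\le\eta\mu$, which is the claim. \qed
\end{proof}

\end{document}
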